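# Dynamic parameterized quantum circuits: barren-plateau free in every patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mid-circuit measurement and feedforward can keep the loss of a deep parameterized circuit from concentrating. Deshpande et al. proved this for constant feedforward distance, on average over a locally scrambling initialization. We remove the scrambling assumption and show that, for local losses, circuits with constant feedforward distance:

1. Have nonvanishing loss variance in every patch of parameter space, whatever its center and whatever the depth.
2. Have a large gradient on all but an $e^{-\Omega(n)}$ fraction of every patch, for lattice Hamiltonians on $n$ qubits.
3. Are as hard to simulate at points of nonnegligible gradient as in the worst case.

The leading exponent of the patch radius is optimal. For one-dimensional brickwork circuits, constant feedforward distance is also necessary to exclude barren patches of inverse-polynomial radius.

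## I. Introduction

A variational quantum algorithm tunes the gates of a circuit to minimize a loss $L=\operatorname{Tr}H\rho(\theta)$. In deep unitary circuits this loss is often exponentially flat, a phenomenon known as a barren plateau.

Deshpande et al. [1] showed that dynamic parameterized quantum circuits (DPQCs) can avoid it. Their feedforward operation $\mathcal F$ measures a qubit and, on outcome 1, applies a gate $U_1$ with $|\langle0|U_1|1\rangle|=|\sin\varphi|$. Suppose each output qubit lies at most $f$ gates downstream of such an operation. Their main theorem states that, for a $k$-local $H=\sum_Pc_PP$ and a locally scrambling ensemble of entangling power $\alpha$,

$$\operatorname{Var}L\ \ge\ \sum_{P\ne I}c_P^2\Big(\frac{\sin^2\varphi}{3}\Big)^{|P|}\Big(\frac\alpha5\Big)^{kf}.\tag{1}$$

One would like such a guarantee to have three further properties:

1. **Uniformity:** It should hold wherever the optimizer goes. Equation (1) concerns a distribution that is left after the first update.
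2. **Typicality:** It should hold with high probability. A variance bound allows the gradient to be negligible on most of parameter space.
3. **Tightness:** Its rate and its hypothesis on the architecture should be matched by converse results.

We obtain all three, and recover Eq. (1) as a special case.

### A. Structure of this work

Section I B summarizes the results. Section II defines the model and discusses earlier work. Section III contains the formal statements, and Section IV applies them to classical simulation. The main proofs are in Appendices A–D.

### B. Our results and contributions

#### 1. Patches

**Definition 1 (Patches).** Let $0<r\le1$, and let $\xi$ have independent entries uniform on $[-r,r]$. The *gate patch* around a one- or two-qubit unitary $U_0$ is the law of $W(\xi)U_0$, where $W(\xi)=\prod_{P\ne I}e^{-i\xi_PP/2}$ in a fixed order. For an operation already parameterized by angles, the *angle patch* around $\theta_0$ is the law of $\theta_0+\xi$. A patch of a circuit perturbs its operations independently.

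The center is arbitrary. It may be a warm start, a local minimum, or a deep computation chosen by an adversary.

Write $\|H\|_2^2=\sum_{P\ne I}c_P^2$, and let $\Delta$ be the largest number of distinct supports of terms of $H$ that contain one qubit. The letters $c,C$ denote positive universal constants, which may change between lines.

#### 2. Absence of barren plateaus

**Theorem 1 (Variance in every patch, informal).** *In every gate patch of a DPQC with feedforward distance $f$,*

$$\operatorname{Var}L\ \ge\ \Delta^{-1}\,|\sin\varphi|^{2k}\,(cr)^{4k(f+1)}\,\|H\|_2^2 .$$

The bound involves neither the depth nor the number of parameters. Versions hold for noisy gates, for probabilistic feedforward, and for angle patches in the original parameters of Ref. [1].

**Theorem 2 (Large gradients with overwhelming probability, informal).** *Fix $k,f,\Delta,r$ and $\sin\varphi\neq0$, and let $H$ have $\Theta(n)$ terms of size $\Theta(1)$. There is $b>0$ such that, in every gate patch and for all $0<\epsilon<1$,*

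$$\Pr\big[\,|\nabla L|^2\le\epsilon\,b\,n\,\big]\le\epsilon^{\Omega(n)} .$$

An optimizer that adds a small random kick to each update therefore sees large gradients for exponentially many steps.

#### 3. Tightness

**Theorem 3 (Converse results, informal).** *For a Pauli observable of weight $k$, the worst-case variance in a gate patch scales exactly as $r^{4kf}$. Moreover, consider polynomial-size brickwork circuits on a ring, with feedforward placed anywhere. Every gate patch of inverse-polynomial radius gives every $Z_j$ inverse-polynomial variance if and only if $f=O(1)$.*

We also determine exactly which fixed two-qubit gates admit a bound in terms of $f$.

#### 4. Classical simulability

Reference [1] asks whether every DPQC instance with a nonnegligible gradient is classically easy. For constant $k$ and $f$, we show that an efficient algorithm for these instances gives one for all instances. For the BQP-hard architectures of Ref. [1], the answer is therefore no unless $\mathsf{BPP}=\mathsf{BQP}$.

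## II. Dynamic parameterized quantum circuit architectures

### A. Circuits and paths

The register may include ancillas and classical memory, and its input state is arbitrary. The circuit applies independent random channels $\mathcal E_1,\dots,\mathcal E_T$, followed by a *final layer* of independent single-qubit unitaries $V_j$. Any of these may be deterministic.

Some two-qubit channels are designated as *gates*. A gate may include the single-qubit rotations before it and the noise after it. Some one-qubit channels are designated as *sources*. Examples are initialization in $|0\rangle$, the operation $\mathcal F$, and its probabilistic version
$$\mathcal F(\theta)=\cos^2(\theta/2)\,\mathrm{id}+\sin^2(\theta/2)\,\mathcal F.$$
A source may record its outcome in unused memory.

**Definition 2 (Feedforward distance [1]).** A *wire* is a segment of a qubit line between consecutive operations on that qubit. A *path to $j$* is a chain of wires that leaves a source, passes only through gates, and ends at $V_j$. Its length is its number of gates. The feedforward distance of $j$ is the least such length.

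For each qubit on which $H$ acts, we fix a path of length at most $f$. Let $\ell(A)\le|A|f$ be the number of distinct gates on the paths to a set $A$. Operations off these paths are unrestricted. They may be global, and they may be controlled by the measurement record.

### B. Relation to existing results

The closest work is Ref. [1], which builds on Napp's analysis of unitary circuits [2]. Lower bounds are also known for nonunital noise [3], general intermediate channels [4], periodic resets on lattices [5], and inserted gadget layers [6,7]. These are averages over a global initialization, and Refs. [2–5] assume local 2-designs. References [3,5,6] also bound the gradients of individual late gates.

Mhiri et al. [8] bound the variance in patches of unitary circuits. They require nonnegligible curvature at the center and a radius that shrinks with the number of parameters. We need neither condition. Perturbing a worst-case instance is the viewpoint of smoothed analysis [9].

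Our method borrows from Fefferman, Ghosh and Zhan [10], who multiply negative moments along a path of Haar-random gates to bound the influence of one qubit on another. We need estimates that are uniform over all patches and sharp in $r$, and we propagate many overlapping correlators at once. The quantities we propagate are the locality norms of Ref. [4]. Our converse uses the observation of Nemkov, Kiktenko and Fedorov [11] that derivatives tend to vanish exactly at random Clifford points.

## III. Trainability

### A. Local conditions

For a Hermitian operator $X$ and a nonnegative random variable $F$, define

$$\Sigma_A(X)=\sum_{\operatorname{supp}P=A}(\operatorname{Tr}PX)^2,\qquad [F]_p=(\mathbb EF^p)^{1/p}.$$

We use $p=1$ for variances and $p=-1/8$ for tail bounds. Define $R_j\in SO(3)$ by $V_j^\dagger\sigma_aV_j=\sum_b(R_j)_{ab}\sigma_b$. Inner products and norms of real tensors are Euclidean.

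**Definition 3 (Transfer constants).** The circuit has constants $\lambda,\mu,\nu\in(0,1]$ at exponent $p$ if the following hold. Here $Q$ is the set of qubits of the operation, and $X,Y$ are arbitrary Hermitian operators on $Q$.

- **(G)** Each gate $\mathcal E$ on the paths satisfies, for every nonempty $S\subseteq Q$,
$$[\Sigma_S(\mathcal E(X)-Y)]_p\ge\lambda\sum_{\emptyset\ne S'\subseteq Q}\Sigma_{S'}(X).$$
- **(S)** Each source $\mathcal E$ on the paths satisfies $[\Sigma_Q(\mathcal E(X))]_p\ge\mu(\operatorname{Tr}X)^2$.
- **(F)** Each $V_j$ satisfies $[(\langle K,R_j\rangle-b)^2]_p\ge\nu|K|^2$ for all $K\in\mathbb R^{3\times3}$ and $b\in\mathbb R$.

For gradients we add condition **(F′)**: $[\,|\nabla_j\langle K,R_j\rangle|^2\,]_p\ge\nu|K|^2$, where $\nabla_j$ differentiates in the angles of $V_j$.

Constants valid at $p=-1/8$ are also valid at $p=1$.

**Proposition 4 (Values of the constants).**

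1. *Sources. For both exponents, $\mathcal F$ has $\mu=\sin^2\varphi$ and initialization has $\mu=1$.*
2. *Scrambling. Let each gate be a unitary preceded by independent single-qubit 2-design gates, and let the $V_j$ form 2-designs. Let $\alpha,\beta$ be the entangling and swapping powers of Ref. [1]. Then $\mathbb ER_j=0$ and, at $p=1$,*
$$\nu=\tfrac13,\qquad\lambda=\min\{\alpha/5,\ \beta+\alpha/5,\ 1-\beta-4\alpha/5\}.$$
3. *Gate patches. At $p=-1/8$, conditions (G), (F), (F′) hold with $\lambda=\nu=cr^4$. If a fixed channel $\mathcal N$ follows the gate, (G) holds with $\lambda=c\eta^2r^4$, provided each nonempty $S\subseteq Q$ is the support of a Pauli string $P$ with $\|\mathcal N^\dagger(P)\|_2\ge\eta$.*
4. *Angle patches. Let an operation be composed of fixed channels and at most $m$ Pauli rotations $e^{-i\theta_iP/2}$ or maps $\mathcal F(\theta_i)$, each with its own angle. Suppose it satisfies (G), (S) or (F) at $p=1$ with constant $\kappa$, for some distribution of the angles. Then it satisfies that condition at $p=-1/8$ with constant $(cr^4)^m\kappa$ in every angle patch. In the case of (F), it satisfies (F′) too.*

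### B. Absence of barren plateaus in every patch

For nonempty $A$, let $h_A^2=\sum_{\operatorname{supp}P=A}c_P^2$. Call $A$ a *support* if $h_A\ne0$.

**Theorem 5 (Formal version of Theorem 1).** *Suppose the circuit has constants $\lambda,\mu,\nu$ at $p=1$. Let $\mathcal A$ be the set of inclusion-maximal supports, or the set of all supports if every $\mathbb ER_j=0$. Then*

$$\operatorname{Var}L\ge\sum_{A\in\mathcal A}h_A^2\,(\mu\nu)^{|A|}\lambda^{\ell(A)},\tag{2}$$

$$\operatorname{Var}L\ge\Delta^{-1}(\mu\nu/8)^k\lambda^{kf}\,\|H\|_2^2.\tag{3}$$

*Let $\operatorname{Var}_g$ denote the variance over a single gate $g$. Then $\mathbb E\operatorname{Var}_gL$ is at least the sum in Eq. (2), restricted to those $A$ whose paths contain $g$.*

Reference [1] assumes $0\le\beta\le1-\alpha$. Proposition 4(2) then gives $\lambda=\alpha/5$, so Eq. (2) implies Eq. (1) with the same constants. Proposition 4(4) extends the conclusion from those ensembles to every angle patch of the same circuits. Proposition 4(3) and Eq. (3) give Theorem 1.

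In a patch, the Poincaré inequality gives $\mathbb E|\nabla_gL|^2\ge(\pi/2r)^2\,\mathbb E\operatorname{Var}_gL$. The last statement of the theorem thus identifies individual trainable gates.

The factor $\Delta^{-1}$ cannot be removed. Take $f=0$ and a small patch around $|0^{D+1}\rangle$, and put $\bar z=\mathbb E\langle Z_j\rangle$. Then $H=Z_0(\bar z-D^{-1}\sum_{j=1}^DZ_j)$ has $\|H\|_2\ge\bar z$ but variance at most $1/D$.

**Theorem 6 (Formal version of Theorem 2).** *Suppose the circuit has constants $\lambda,\mu,\nu$ at $p=-1/8$, including (F′). Put*

$$w=\max_j\sum_{A\ni j}\frac{h_A^2}{\|H\|_2^2},\qquad M=\max\Big\{1,\ \frac1{w\max\{k\Delta,2^f\}}\Big\}.$$

*Then, for every $\epsilon>0$,*

$$\Pr\Big[\,|\nabla L|^2\le\epsilon\,(4\Delta)^{1-2k}(\mu\nu)^k\lambda^{kf}\,\|H\|_2^2\Big]\le\epsilon^{M/8}.\tag{4}$$

In the setting of Theorem 2 we have $w=O(1/n)$, so $M=\Omega(n)$.

The idea of both proofs is to follow the paths forward in time. A source creates a nonzero correlator on the path wires. A given gate may hide that correlator from the next wire, but it cannot do so to second order in a perturbation. Each gate therefore costs at most $r^2$ in amplitude.

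Equations (3) and (4) pass to mixtures of patches. This covers Euler angles uniform on $[0,\pi)$, which Ref. [1] uses numerically but which its theorem excludes.

**Corollary 7 (Gradients throughout training).** *Let an optimizer choose a center by any rule depending on its history, and then draw its next point from a patch around that center satisfying the hypotheses of Theorem 6. With probability at least $1-\tau\epsilon^{M/8}$, its first $\tau$ points all exceed the gradient threshold in Eq. (4).*

*Proof.* Apply Theorem 6 conditionally on the history and take a union bound. ∎

### C. Tightness

**Theorem 8 (Formal version of Theorem 3).** *Consider noiseless gate patches.*

1. *Let $H$ be a Pauli string of weight $k$. If the paths start at resets and have lengths between $1$ and $f$, then $\operatorname{Var}L\ge(cr)^{4kf}$. For all $k,f\ge1$, some such circuit has $\operatorname{Var}L\le(Cr)^{4kf}$.*
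2. *Consider a brickwork circuit on a ring of even size $n\ge4$, with input $|0^n\rangle$, operations $\mathcal F$ on arbitrary wires, and $N$ patch angles in total. Let qubit $j$ have feedforward distance $f\ge1$, and put $d=\min\{f,n/2-1\}$. Let $q\geq0$ be an integer with $(475d^4)^q<(5/4)^d$. Then, for $H=Z_j$, there is a center such that $|L|\le(Nr)^{q+1}$ on the whole patch.*

In part 2 we can take $q=\Omega(d/\log d)$ for large $d$. If $f$ is unbounded, the radius $r=1/(nN)$ gives variance at most $n^{-2q-2}$, which has no inverse-polynomial lower bound. Together with Theorem 1, this proves the equivalence in Theorem 3 for fixed $\sin\varphi\ne0$.

**Proposition 9 (Fixed entangling gates).** *A fixed unitary $U$ has $\lambda>0$ in Proposition 4(2) unless, up to single-qubit unitaries, it is $e^{itZ\otimes Z}$ or $\mathrm{SWAP}\,e^{itZ\otimes Z}$. For each exception there is a circuit with $f=1$ and a mixed input whose loss vanishes identically.*

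For example, $\sqrt{\mathrm{iSWAP}}$ has $\lambda=1/12$, although it violates the condition $\beta\ge0$ of Ref. [1].

### D. Caveats

These results exclude flat regions. They do not exclude poor local minima, and Corollary 7 does not cover unperturbed gradient descent. Gates far from the output may remain untrainable, as stressed in Ref. [7]. The constant in Proposition 4(3) comes from compactness and is not computed. For noisy scrambling circuits, Ref. [1] gains an additive nonunital term in its constant, which we do not reproduce.

## IV. Classical hardness

Consider a polynomial-size architecture whose parameters are angles as in Proposition 4(4), with $k,f,m=O(1)$ and with $\kappa=\Omega(1)$ in all three conditions. Assume $\|H\|_\infty$ and $1/\|H\|_2$ are polynomially bounded.

**Corollary 10 (Large gradients do not make simulation easier).** *Suppose a classical algorithm estimates $L(\theta)$ to error $\delta$ in time $\operatorname{poly}(n,1/\delta,1/\gamma)$ whenever $|\nabla L(\theta)|\ge\gamma$. Then a randomized classical algorithm does so for every $\theta$ in time $\operatorname{poly}(n,1/\delta)$.*

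*Proof.* Each of the $N$ partial derivatives is at most $\|H\|_\infty$ in absolute value. Draw $\theta'$ from the angle patch around $\theta$ of radius $\min\{1,\delta/(2N\|H\|_\infty)\}$. Then $|L(\theta')-L(\theta)|\le\delta/2$. By Theorem 6 with $\epsilon=10^{-8}$, we have $|\nabla L(\theta')|\ge1/\operatorname{poly}(n,1/\delta)$ with probability at least $9/10$. Run the given algorithm at $\theta'$ with error $\delta/2$. Polynomial precision in $\theta'$ suffices, since second derivatives are also bounded by $\|H\|_\infty$. ∎

This decides between the two possibilities posed in Ref. [1]: hard instances with nonnegligible gradients exist unless $\mathsf{BPP}=\mathsf{BQP}$. It does not show that training from a random start reaches them.

## V. Outlook and conclusions

Constant feedforward distance prevents the loss from being flat on any patch, and for ring brickwork circuits it is exactly the condition that does so. Two questions remain. For those circuits with $f\le n/2$, the worst-case order of vanishing lies between $\Omega(f/\log f)$ and $O(f)$, and we do not know its true rate. It would also be useful to allow shared parameters along the paths.

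## Appendix A: Basic inequalities

For $p<0$, set $[F]_p=0$ when $\mathbb EF^p=\infty$. The mean $[F]_p$ is nondecreasing in $F$ and in $p$. Over independent variables it can be evaluated one variable at a time. For both exponents it obeys the reverse Minkowski inequality

$$\Big[\sum_iF_i\Big]_p\ge\sum_i[F_i]_p.\tag{A1}$$

We also use Finner's inequality [12]. Let the $F_i\ge0$ be functions of independent variables, with weights $a_i>0$. Suppose that, for each variable, the weights of the functions depending on it sum to at most 1. Then

$$\mathbb E\prod_iF_i^{a_i}\le\prod_i(\mathbb EF_i)^{a_i}.\tag{A2}$$

Call a real function $g(\xi_1,\dots,\xi_m)$ *simple* if, in each variable, it lies in the span of $1,\sin\xi_i,\cos\xi_i$. Expectation values are simple functions of the angles. Derivatives of simple functions are simple.

**Lemma 11.** *There is a universal $c_0>0$ such that every simple $g$ satisfies, for $\xi$ uniform on $[-r,r]^m$,*

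$$[g^2]_{-1/8}\ \ge\ c_0^m\sum_{a\in\{0,1,2\}^m}r^{2|a|}\big(\partial^ag(0)\big)^2\ \ge\ (c_0r^4/5)^m\sup_{\mathbb R^m}g^2 .$$

*Proof.* First let $m=1$, and write $g=g_0+g_1\sin\xi+g_2(1-\cos\xi)$ with $g_a=\partial^ag(0)$. Put $t=\tan(r/2)\in[r/2,r]$ and $u=\tan(\xi/2)/t$. Then $u$ has density at most 1 on $[-1,1]$, and

$$(1+t^2u^2)\,g=g_0+2g_1tu+(g_0+2g_2)t^2u^2=:\psi(u).$$

In particular $|g|\ge|\psi|/2$. If $B$ is the largest absolute coefficient of $\psi$, then $g_0^2+r^2g_1^2+r^4g_2^2\le18B^2$.

Assume $B>0$ and factor $\psi=\prod_{i=1}^2(y_iu-z_i)$ over $\mathbb C$. With $b_i=\max\{|y_i|,|z_i|\}$ we have $B\le2b_1b_2$. Also

$$\int_{-1}^1|y_iu-z_i|^{-1/2}\,du\le4\sqrt2\,b_i^{-1/2}.$$

Indeed, if $|z_i|\ge2|y_i|$ then $|y_iu-z_i|\ge b_i/2$. Otherwise $|y_i|\ge b_i/2$, and the integral is at most $4|y_i|^{-1/2}$. Cauchy–Schwarz now gives $\mathbb E|g|^{-1/4}\le CB^{-1/4}$, which proves the first inequality for $m=1$.

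For general $m$, apply this to one variable at a time and use (A1). The second inequality follows from Cauchy–Schwarz, since $1+\sin^2\xi+(1-\cos\xi)^2\le5$. ∎

## Appendix B: Transfer constants

### 1. Sources

Let $n_0,n_1$ be the Bloch vectors of $|0\rangle$ and $U_1|1\rangle$. Then $(1+n_0\cdot n_1)/2=\sin^2\varphi$. For $\sin\varphi\ne0$, their unit bisector $\hat n$ satisfies $\hat n\cdot n_0=\hat n\cdot n_1=|\sin\varphi|$. Hence

$$\mathcal F^\dagger(\hat n\cdot\sigma)=|\sin\varphi|\,I,\tag{B1}$$

which gives (S). Initialization is the case $\varphi=\pi/2$. This proves Proposition 4(1).

### 2. Scrambling ensembles

A single-qubit 2-design has $\mathbb ER=0$ and $\mathbb ER_{ab}R_{a'b'}=\delta_{aa'}\delta_{bb'}/3$. This gives $\nu=1/3$.

A two-qubit unitary $U$ acts on the 15 nontrivial Pauli coefficients by an orthogonal matrix. Let $J_{SS'}$ be its block from support $S'$ to support $S$. After scrambling, the coefficients of $X$ are centered and uncorrelated, with variance $3^{-|S'|}\Sigma_{S'}(X)$ on support $S'$. Therefore

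$$\mathbb E\,\Sigma_S(\mathcal E(X)-Y)\ge\sum_{S'}3^{-|S'|}|J_{SS'}|^2\,\Sigma_{S'}(X).$$

Single-qubit unitaries preserve the block norms. So we may take the canonical form $U=e^{-i(t_1XX+t_2YY+t_3ZZ)/2}$ [13]. It maps $XI$ to

$$\cos t_2\cos t_3\,XI\pm\sin t_2\sin t_3\,IX\pm\sin t_2\cos t_3\,ZY\pm\cos t_2\sin t_3\,YZ,$$

and the other one-qubit Paulis similarly. Put $s_i=\sin^2t_i$. When $S'$ is one qubit, the coefficients $3^{-|S'|}|J_{SS'}|^2$ for the same qubit, the other qubit and the pair are

$$u=\tfrac13\sum_{i<j}(1-s_i)(1-s_j),\qquad v=\tfrac13\sum_{i<j}s_is_j,\qquad e=\tfrac13\sum_{i\ne j}s_i(1-s_j).$$

These sum to 1. When $S'$ is the pair, orthogonality gives the coefficients $e/3,\ e/3,\ 1-2e/3$. Thus $\lambda=\min\{u,v,e/3\}$. For a random $U$, replace $u,v,e$ by their means.

In Ref. [1], the probability of the all-SWAP label on $A$ is $3^{-|A|}\mathbb E\Sigma_A$. Adding the last two rows of the transfer matrix there identifies $u=1-\beta-4\alpha/5$, $v=\beta+\alpha/5$ and $e=3\alpha/5$. This proves Proposition 4(2).

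*Proof of Proposition 9.* We have $v=0$ exactly when two of the $s_i$ vanish, and $u=0$ exactly when two equal 1. These are the two exceptional families. If $e=0$, all $s_i$ equal 0 or all equal 1, so there is no further exception. An exceptional gate applied to a reset qubit and a maximally mixed qubit leaves one output maximally mixed, whatever the single-qubit gates. Take $H=Z$ on that output. ∎

### 3. Gate patches

**Lemma 12.** *For traceless Hermitian two-qubit operators $O,X$ and $b\in\mathbb R$,*

$$\big[(\operatorname{Tr}(OWXW^\dagger)-b)^2\big]_{-1/8}\ge cr^4\operatorname{Tr}O^2\,\operatorname{Tr}X^2 .$$

*Proof.* Let $g=\operatorname{Tr}(OWXW^\dagger)$ with $O,X\neq0$. We claim that its first and second derivatives cannot all vanish at 0. The computation is the classical one for this trace function; see Ref. [14].

Suppose they all vanish. Since $W(\xi)$ is a chart of $SU(4)$ at the identity, they then vanish along every one-parameter subgroup. First order gives $[X,O]=0$. Choose a joint eigenbasis, with eigenvalues $x_i$ and $o_i$. Rotating eigenvectors $i,j$ into each other by an angle $t$ changes $g$ by
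$$-(x_i-x_j)(o_i-o_j)\sin^2t.$$
So $x_i\ne x_j$ implies $o_i=o_j$.

As $X$ is traceless and nonzero, we may assume $x_1\ne x_2$. Every $x_i$ differs from $x_1$ or from $x_2$, so all the $o_i$ agree. Then $O=0$, a contradiction.

Compactness of the unit spheres and bilinearity now give
$$\sum_{1\le|a|\le2}(\partial^ag(0))^2\ge c\operatorname{Tr}O^2\operatorname{Tr}X^2.$$
Apply Lemma 11 to $g-b$. ∎

For (G), keep only the term $P$ in $\Sigma_S$. Apply Lemma 12 to the traceless parts of $\mathcal N^\dagger(P)$ and $U_0XU_0^\dagger$. Their squared Hilbert–Schmidt norms are, respectively, at least $4\eta^2$ and exactly $\frac14\sum_{S'\neq\emptyset}\Sigma_{S'}(X)$. Without noise, $\eta=1$.

For (F) and (F′), absorb the center into $K$, which preserves $|K|$. Let $g=\langle K,R\rangle$. If its first derivatives vanish at the identity, $K$ is symmetric. A rotation by $t$ about a unit vector $x$ then changes $g$ by $(1-\cos t)(x^TKx-\operatorname{Tr}K)$. If the second derivatives also vanish, then $K=(\operatorname{Tr}K)I$, so $K=0$. Compactness and Lemma 11, applied to $g-b$ and to each $\partial_ig$, prove Proposition 4(3).

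### 4. Angle patches

Each of (G), (S), (F) concerns a sum $\sum_ig_i^2$ with simple $g_i$. By (A1) and Lemma 11,

$$\Big[\sum_ig_i^2\Big]_{-1/8}\ge(cr^4)^m\sum_i\sup g_i^2 .$$

The last sum is at least the mean of $\sum_ig_i^2$ under any distribution of the angles.

For (F′), let $g=\langle K,R\rangle$. The hypothesis and periodicity give
$$\kappa|K|^2\le\sup(g-g(0))^2\le\pi^2m\sum_i\sup(\partial_ig)^2.$$
Apply the preceding bound to the functions $\partial_ig$ and use $\pi^2m\le10^m$. This proves Proposition 4(4).

## Appendix C: Propagation along paths

Let $\rho_t$ be the state after $\mathcal E_t$. For a support $A$, let $A_t$ be the set of qubits whose wire at that time lies on a path to $A$. Then $A_0=\emptyset$, $A_T=A$, and $\Sigma_\emptyset(\rho_0)=1$.

**Lemma 13.** *Let $X$ be a Hermitian operator on the register. If $\mathcal E_t$ is off the paths to $A$, then $\Sigma_{A_t}(\mathcal E_tX)=\Sigma_{A_{t-1}}(X)$. Otherwise*

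$$[\Sigma_{A_t}(\mathcal E_tX)]_p\ge\kappa_t\,\Sigma_{A_{t-1}}(X),$$

*where $\kappa_t=\lambda$ for a gate and $\kappa_t=\mu$ for a source. For a gate, the bound also holds with $\mathcal E_t-\mathbb E\mathcal E_t$ in place of $\mathcal E_t$.*

*Proof.* An operation off the paths touches no qubit of $A_{t-1}=A_t$. It is trace preserving, so the marginal on this set is unchanged.

Otherwise, let $Q$ be its qubits and put $B=A_t\setminus Q=A_{t-1}\setminus Q$. For each Pauli string $P$ with support $B$, let $X_P=\operatorname{Tr}_{Q^c}(PX)$, which is Hermitian. Then

$$\Sigma_{A_t}(\mathcal E_tX)=\sum_P\Sigma_{A_t\cap Q}(\mathcal E_tX_P),\qquad\Sigma_{A_{t-1}}(X)=\sum_P\Sigma_{A_{t-1}\cap Q}(X_P).$$

At a gate, both intersections are nonempty, so (G) applies to each term. At a source, $A_{t-1}\cap Q=\emptyset$ and $A_t\cap Q=Q$, so (S) applies. Sum the terms using (A1). For the centered gate, take $Y=\mathbb E\mathcal E_t(X_P)$ in (G). ∎

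Writing $R_A=\bigotimes_{j\in A}R_j$, the loss is

$$L=c_I+\sum_A\langle K_A,R_A\rangle,\qquad|K_A|^2=h_A^2\,\Sigma_A(\rho_T).\tag{C1}$$

Here $K_A$ has entries $c_P\operatorname{Tr}(P'\rho_T)$, indexed by Pauli strings $P,P'$ with support $A$. Below, brackets also denote partial contraction.

### 1. Proof of Theorem 5

Iterating Lemma 13 gives

$$\mathbb E\,\Sigma_A(\rho_T)\ge\mu^{|A|}\lambda^{\ell(A)}.\tag{C2}$$

Condition on $\rho_T$ and write $R_j=\bar R_j+D_j$, with $\bar R_j=\mathbb ER_j$. Up to a constant, $L=\sum_{A\ne\emptyset}\langle\tilde K_A,D_A\rangle$, where

$$\tilde K_A=\sum_{B\supseteq A}\langle K_B,\bar R_{B\setminus A}\rangle .$$

The $D_j$ are independent and centered, so different terms are uncorrelated. By (F), each $D_j$ has covariance at least $\nu I$. Hence

$$\operatorname{Var}(L\mid\rho_T)\ge\sum_{A\ne\emptyset}\nu^{|A|}|\tilde K_A|^2.\tag{C3}$$

For $A\in\mathcal A$ we have $\tilde K_A=K_A$. Equations (C1)–(C3) and the law of total variance give Eq. (2).

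For Eq. (3), invert the change of variables:
$$K_A=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\langle\tilde K_B,\bar R_{B\setminus A}\rangle.$$
Only subsets of supports contribute, at most $\Delta$ supports contain $A$, and $|\bar R_j|^2\le3$. Cauchy–Schwarz gives
$$|K_A|^2\le\Delta4^k\sum_{B\supseteq A}|\tilde K_B|^2.$$
Each $B$ has at most $2^k$ subsets, so $\sum_A|K_A|^2\le\Delta8^k\sum_{B\ne\emptyset}|\tilde K_B|^2$. With (C1)–(C3), this proves Eq. (3).

Finally, $\mathbb E\operatorname{Var}_gL=\mathbb E(L-\mathbb E_gL)^2$. The difference $L-\mathbb E_gL$ is obtained by replacing $\mathcal E_g$ with $\mathcal E_g-\mathbb E\mathcal E_g$. Equation (C3) holds with any Hermitian operator in place of $\rho_T$. By Lemma 13, Eq. (C2) still holds for every $A$ whose paths contain $g$. ∎

### 2. Proof of Theorem 6

Let $p=-1/8$ and $G_j=|\nabla_jL|^2$.

*Step 1: one qubit.* Fix $\rho_T$ and a support $A\ni j$. We claim that, over the final layer,

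$$[G_j]_p\ge\zeta\,|K_A|^2,\qquad\zeta=\tfrac14\nu^k(4\Delta)^{2-2k}.\tag{C4}$$

Choose the support $B\ni j$ that maximizes $(4\Delta)^{|B|}|K_B|$. Then $|K_B|\ge(4\Delta)^{1-k}|K_A|$. Fix all $V_i$ with $i\notin B$. The coefficient of $R_B$ in $L$ becomes

$$K'=K_B+\sum_{B'\supsetneq B}\langle K_{B'},R_{B'\setminus B}\rangle .$$

The sum has at most $\Delta$ terms. By the choice of $B$, each has norm at most $\sqrt3|K_B|/(4\Delta)$. So $|K'|\ge|K_B|/2$.

Now average over $V_j$ using (F′). This leaves at least $\nu$ times the squared norm of the coefficient of $R_j$. Each entry of that coefficient is affine in each remaining $R_i$, $i\in B$. Average over these one at a time, using (A1) and (F). The result is at least $\nu^{|B|}|K'|^2$, which proves (C4).

*Step 2: weights.* Choose a qubit $j(A)$ in each support $A$, and put $a_A=Mh_A^2/\|H\|_2^2$. These weights sum to $M$. They sum to at most 1 over each of the following families:

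- the supports whose paths contain a given operation;
- the supports for which $G_{j(A)}$ depends on a given $V_i$.

This is immediate if $M=1$. Otherwise, use that the supports containing one qubit have total weight at most $Mw$. An operation lies on paths to at most $2^f$ qubits. Also, $G_j$ depends on $V_i$ only if $i$ and $j$ share a support, which holds for at most $k\Delta$ qubits $j$.

*Step 3: all paths at once.* Let $\Phi_t=\prod_A\Sigma_{A_t}(\rho_t)^{pa_A}$, so that $\Phi_0=1$. The operation $\mathcal E_t$ changes only the factors whose paths contain it. Their weights sum to at most 1, so Hölder's inequality and Lemma 13 give

$$\mathbb E[\Phi_t\mid\rho_{t-1}]\le\Phi_{t-1}\prod_{A:\ \mathcal E_t\text{ on the paths to }A}\kappa_t^{pa_A}.$$

The paths to each support contain at most $k$ sources and $kf$ gates. Therefore $\mathbb E\Phi_T\le(\mu^k\lambda^{kf})^{pM}$.

*Step 4: the tail.* Put $\Gamma=\prod_A(G_{j(A)}/h_A^2)^{a_A/M}$. The weighted arithmetic–geometric mean inequality gives

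$$\Delta|\nabla L|^2\ge\sum_AG_{j(A)}\ge\|H\|_2^2\,\Gamma .$$

By (A2), (C4) and (C1), $\mathbb E[\Gamma^{pM}\mid\rho_T]\le\zeta^{pM}\Phi_T$. Hence $\mathbb E\Gamma^{pM}\le(\zeta\mu^k\lambda^{kf})^{pM}$. Markov's inequality yields
$$\Pr[\Gamma\le\epsilon\,\zeta\mu^k\lambda^{kf}]\le\epsilon^{M/8},$$
which implies Eq. (4). ∎

## Appendix D: Proof of Theorem 8

### 1. The exact exponent

For the lower bound, fix the final layer and write $H=\bigotimes_jP_j$. Attach $V_j^\dagger P_jV_j$ to the last wire of the path to $j$, and attach $Z$ to every other path wire. Let $O_t$ be the product of the attached operators at time $t$.

Repeat the proof of Lemma 13 with $(\operatorname{Tr}O_tX)^2$ in place of $\Sigma_{A_t}(X)$. A reset costs nothing, by (B1). Each gate costs $cr^4$, by Lemma 12, and this remains true when the gate is centered. Centering one gate $g$ gives
$$\operatorname{Var}L\ge\mathbb E(L-\mathbb E_gL)^2\ge(cr^4)^{kf}.$$

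For the upper bound, take qubits $0,\dots,f$. Reset qubit 0 and let the others be maximally mixed. Apply gates centered at the identity to $(0,1),(1,2),\dots,(f-1,f)$, in that order. Each gate maps the Bloch vector of one qubit to that of the next by the matrix with entries

$$\tfrac14\operatorname{Tr}\big[(I\otimes\sigma_a)W(\sigma_b\otimes I)W^\dagger\big].$$

These entries vanish at $\xi=0$. Their first derivatives also vanish there, because the two Pauli operators commute. So the matrix has norm at most $Cr^2$. Take $k$ disjoint copies, and let $H$ be the product of $Z$ on their last qubits. Then $|L|\le(Cr^2)^{kf}$. ∎

### 2. Flat patches in brickwork circuits

By the definition of $f$, no source lies inside the backward light cone of $j$ through the last $d$ layers. This cone contains at most $d^2$ gates and $2d$ qubits. Center its gates at independent uniformly random Clifford gates, and center all other unitaries at the identity. We show that, with positive probability, all derivatives of $L$ of order at most $q$ vanish at the center.

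*The state.* Write $L=\operatorname{Tr}O(\xi')\rho(\xi'')$. Here $O$ is $Z_j$ propagated backward through the cone, and $\rho$ is the state before the last $d$ layers. Differentiating in an angle inserts a commutator with a Pauli operator on at most two qubits. Since $\mathcal F$ fixes $|0\rangle\langle0|$, a derivative of $\rho$ of order at most $q$ factors as $|0\rangle\langle0|$ on all but at most $2q$ qubits. It is therefore orthogonal to every Pauli string with more than $2q$ letters in $\{X,Y\}$.

*The observable.* Fix a derivative of $O$. It is zero or a multiple of a Pauli string. At each gate, the inserted commutators either annihilate the current string or preserve whether it is trivial on that gate's pair. The random Clifford then makes a nontrivial restriction uniform among the 15 possibilities.

Let annihilating commutators act as the identity instead. This does not affect a nonzero derivative, and the resulting string has the same law as $O(0)$. Given its support, of size $s\le2d$, its letters are independent and uniform. So the probability that the derivative is nonzero and has at most $2q$ letters in $\{X,Y\}$ is at most

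$$\mathbb E\big[(2s+1)^{2q}3^{-s}\big]\le(5d)^{2q}\,\mathbb E3^{-s}.\tag{D1}$$

*Bounding $\mathbb E3^{-s}$.* This quantity equals $\mathbb E\langle Z_j\rangle^2$ for a depth-$d$ random Clifford brickwork circuit on $|0^n\rangle$. We use the standard purity recursion [15]. If a two-qubit 2-design gate on $Q$ has exactly one qubit in $B$, the mean purity of $B$ after it is $2/5$ times the sum of the purities of $B\cup Q$ and $B\setminus Q$ before it.

The function $2^{-|B|}$ satisfies the same recursion. Hence so does
$$\delta(B)=\mathbb E\operatorname{Tr}\rho_B^2-2^{-|B|},$$
which lies in $[0,1]$ and vanishes for $B=\emptyset$.

Run the recursion backward from $\{j\}$. Every nonempty set that appears is an interval of length at most $2d\le n-2$, and the preceding layer has a gate across one of its ends. Each layer thus multiplies the total weight by at most $4/5$. It follows that
$$\mathbb E3^{-s}=\tfrac23\delta(\{j\})\le(4/5)^d.$$

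*Union bound.* The operator $O$ depends on at most $18d^2$ angles, so it has at most $(19d^2)^q$ derivatives of order at most $q$. By (D1), the probability that some derivative of $L$ of order at most $q$ is nonzero is at most $(475d^4)^q(4/5)^d<1$.

Choose a center at which they all vanish. Every partial derivative of $L$, of any order, is at most 1 in absolute value, since channels and the maps $\frac i2[P,\cdot]$ do not increase the trace norm of Hermitian operators. Taylor's theorem gives $|L|\le(Nr)^{q+1}$ on the patch. ∎
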